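\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rr}{\bar r}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Safe routings and backlog growth in networks with cyclic dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In network calculus, a feed-forward network or a unidirectional ring is stable as soon as each server is faster than the traffic it receives. We determine all the routings with this property, for token-bucket flows that visit no server twice, strict rate-latency service curves and arbitrary multiplexing. These \emph{safe} routings are characterized by two forbidden patterns and can be recognized in polynomial time. Every other routing is unstable at some load below one, whatever the positive arrival rates. We then find the order of the worst-case backlog for the safe routings that are strongly connected and in which every server ends a route. With positive latencies and a spare rate $\varepsilon$ at each server, it is $\Theta(\varepsilon^{-d})$, where the integer $d$ is computed from the routes alone. The ring has $d=1$, while a line of $n$ servers with one long flow and hop-by-hop return flows has $d=n-1$.
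\end{abstract}

\section{Introduction}

To certify a real-time network, one must bound its backlogs and delays over all the behaviors that its specification allows. Network calculus~\cite{Cruz,LT} derives such bounds from constraints on the sources and on the servers. A designer first needs to know whether checking the load of each server is enough for the bounds to exist. We call a routing \emph{safe} if this check is enough for all rates, bursts and latencies. Routings without cyclic dependencies are safe, and turn prohibition~\cite{SKZ} restricts the routes so as to remain in that class.

The unidirectional ring is also safe. This was shown in~\cite{TG} for constant-rate links, in~\cite{LT} for servers with a maximal rate, and by Bouillard~\cite{B18} for strict service curves. Her method cuts the network into a tree and yields a spectral stability condition for any topology. Conditions of this kind (see also~\cite{AM}, and~\cite{B20} for FIFO servers) are only sufficient. When they fail, as they do in~\cite{B18} for the bidirectional ring at high load, they do not tell whether the network or the analysis is at fault. When they succeed, they do not tell how large the backlog can really be.

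In adversarial queueing theory, the graphs that are stable under all greedy policies are known~\cite{AAFLLK,Goel,ABS}. There the adversary chooses the paths, so the answer is a property of the graph. With fixed routes, we will see that the same graph can carry a safe routing and an unsafe one. For multiclass fluid networks, stability under all work-conserving policies has been characterized for two stations~\cite{BGT,DV} and proved for rings with one service rate per station~\cite{DW}. Sufficient conditions for larger networks, under queue-ratio policies, are given in~\cite{ZGH}. We know of no published characterization of the safe routings.

\paragraph{Contributions}
We work in the linear model of~\cite{B18}: token-bucket flows, strict rate-latency service curves and arbitrary multiplexing. No route visits a server twice.
\begin{itemize}
\item We characterize the safe routings by a condition on pairs and triples of route suffixes, which can be tested in polynomial time (Theorem~\ref{th:main}). When it holds, we give an explicit backlog bound. When it fails, we construct a divergent trajectory at loads below one, for any positive arrival rates. In particular the bidirectional ring of~\cite{B18}, with at least three servers, is unstable at high load.
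\item For strongly connected safe routings in which every server ends a route, and positive latencies, we prove matching upper and lower bounds on the order of the worst-case backlog in heavy traffic (Theorem~\ref{th:depth}). The exponent is a combinatorial invariant of the routes, and it can be any positive integer.
\end{itemize}

Several ingredients come from earlier work. The amount of data that a server still has to serve is the usual Lyapunov function for rings~\cite{DW}. We go back in time along backlogged periods as in~\cite{BJT}, and geometrically growing cycles are the standard way to show instability~\cite{RS,BGT}. Our cliques of servers are reminiscent of the virtual stations of~\cite{DV}, and our exponent of the cycle rank of~\cite{Eggan}.

\bigskip

Section~\ref{sec:model} gives the model and states the characterization. Its two directions are proved in Sections~\ref{sec:suff} and~\ref{sec:nec}. Section~\ref{sec:depth} deals with the growth of the backlog, and Section~\ref{sec:ex} with examples.

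\section{Network calculus framework and model}
\label{sec:model}

\subsection{Flow and server model}

There are $n$ servers and $m$ flows. Flow $i$ follows a \emph{route}, which is a sequence of distinct servers, and each server is on some route. The family of routes is the \emph{routing}. A \emph{hop} is a pair $c=(i,p)$ such that flow $i$ crosses server $p$; we say that $c$ is \emph{at} $p$. There are $L$ hops.

\paragraph{Trajectories}
A trajectory consists of the cumulative arrivals $A_i$ of each flow and the cumulative departures $D_c$ of each hop. These functions on $\R_+$ are non-decreasing, left-continuous and null at $0$. The backlog of a hop $c$ is $x_c=D_{c'}-D_c$, where $c'$ is the previous hop of the flow, or $x_c=A_i-D_c$ if $c$ is the first hop of flow $i$. It must be non-negative. A hop is \emph{backlogged} when its backlog is positive. A server is backlogged when one of its hops is, and \emph{empty} otherwise.

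\paragraph{Arrival and service curves}
Flow $i$ has a burst $b_i\ge0$ and a rate $r_i>0$: for $s\le t$, $A_i(t)-A_i(s)\le b_i+r_i(t-s)$. Server $p$ has a rate $R_p$ and a latency $T_p\geq 0$: if it is backlogged throughout $(s,t]$, then
$$\sum_{c\text{ at }p}\big(D_c(t)-D_c(s)\big)\ge R_p\,(t-s-T_p)_+ .$$
Nothing else is assumed. As in~\cite{B18}, a server may share its service arbitrarily among the flows and may exceed its guaranteed rate.

\paragraph{Stability}
Let $\rr_p$ be the sum of the rates of the flows crossing $p$. The network is \emph{locally stable} if $R_p>\rr_p$ for all $p$. It is \emph{globally stable} if the lengths of the backlogged periods are bounded over all trajectories.

\begin{definition}[Safe routing]
A routing is \emph{safe} if every locally stable network with this routing is globally stable.
\end{definition}

\subsection{Network model}

The \emph{induced graph} has an arc $(u,v)$ when $v$ immediately follows $u$ on a route. A route meets a strongly connected component of this graph in consecutive servers. Restricting all the routes to such a component gives a routing, which we call a \emph{component} of the original one.

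The \emph{tail} $\sigma(c)$ of $c=(i,p)$ is the set made of $p$ and of the servers that flow $i$ crosses after $p$. For distinct servers $u$ and $v$, we say that
\begin{itemize}
\item $u$ is \emph{upstream} of $v$ if some flow crosses $u$ and later $v$;
\item $u$ and $v$ are \emph{linked} if some flow crosses both;
\item $u\prec v$ if every flow that crosses $u$ later crosses $v$. This relation is transitive.
\end{itemize}
Two hops $c$ at $u$ and $c'$ at $v$ are \emph{separated} if $v\notin\sigma(c)$ and $u\notin\sigma(c')$.

\begin{definition}[Merge]
A \emph{merge} is a pair of separated hops, $c$ at $u$ and $c'$ at $v$, whose tails intersect. It is \emph{locked} if
\begin{itemize}
\item[$(\mathbf L_1)$] $u$ and $v$ are not linked;
\item[$(\mathbf L_2)$] $u\prec j$ and $v\prec j$ for all $j\in\sigma(c)\cap\sigma(c')$;
\item[$(\mathbf L_3)$] $u\prec v'$ for every $v'$ that is upstream of $v$ and linked to $u$, and likewise with $u$ and $v$ exchanged.
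\end{itemize}
A merge that violates $(\mathbf L_1)$ is called \emph{linked}.
\end{definition}

\begin{definition}[Rotor]
A \emph{rotor} is a triple of hops $c_1,c_2,c_3$, at servers $p_1,p_2,p_3$, whose tails have a common server and such that $p_{k+1}\in\sigma(c_k)$ and $p_{k-1}\notin\sigma(c_k)$ for all $k$ modulo $3$.
\end{definition}

At a merge, two servers can hold data for a third one without delaying each other, so their bursts can add up. Locking prevents these two servers from building their bursts independently.

\begin{theorem}
\label{th:main}
A routing is safe if and only if, in each of its components, every merge is locked and there is no rotor. This can be tested in time $O(nL^3)$.
\end{theorem}

All the notions in this statement are computed within the component. For the test, tabulate the tails and the three relations on servers, then inspect each pair and triple of hops in time $O(n)$. The equivalence follows from Theorems~\ref{th:bound} and~\ref{th:unstable}.

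\section{Sufficient condition of network stability}
\label{sec:suff}

\subsection{Covering sets of hops}

A set $N$ of servers \emph{covers} a set $C$ of hops if $N$ meets the tail of each hop of $C$. The \emph{servers of $C$} are those at which $C$ has a hop. Our aim is to cover $C$ by its own servers, because these are known to be working when the hops of $C$ are backlogged.

\begin{lemma}
\label{lem:prefix}
Suppose that there is no linked merge, and that flow $i$ crosses $u,v,w$ in this order. If $c$ is at $u$ and $w\in\sigma(c)$, then $v\in\sigma(c)$. In particular, $u\prec w$ implies $u\prec v$.
\end{lemma}

\begin{proof}
Otherwise $c$ and $(i,v)$ form a linked merge.
\end{proof}

\begin{lemma}
\label{lem:helly}
Suppose that there is no linked merge and no rotor. Let $C\ne\emptyset$ be a set of hops covered by a server $j$. If the servers of $C$ are pairwise linked, then one of them covers $C$.
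\end{lemma}

\begin{proof}
Call \emph{cycle} a sequence of hops $c_1,\dots,c_k$, not necessarily in $C$, at servers $p_1,\dots,p_k$ of $C$, such that $j\in\sigma(c_a)$ and $p_{a-1}\notin\sigma(c_a)$ for all $a$ modulo $k$. If the lemma fails, each server of $C$ is missing from some tail of $C$, so a cycle exists. Take a shortest one. No $p_a$ equals $j$, and $k\ge3$ because there is no linked merge.

We claim that, for $l\notin\{a-1,a\}$, the flow of $c_a$ crosses $p_l$ after $j$. If $p_l\notin\sigma(c_a)$, then $c_a,\dots,c_l$ is a shorter cycle. If $p_l\in\sigma(c_a)$ comes before $j$, let $c'$ be the hop of that flow at $p_l$. Then $c_{l+1},\dots,c_{a-1},c'$ is a shorter cycle. This proves the claim.

If $k=3$, the cycle is a rotor. So $k\ge4$. After $j$, the flow of $c_1$ crosses $p_3$ but not $p_0$, the flow of $c_3$ crosses $p_0$ but not $p_3$, and the flow of $c_2$ crosses both. Either order of $p_0$ and $p_3$ on this last flow contradicts Lemma~\ref{lem:prefix} with $u=j$.
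\end{proof}

Write $u\sim v$ if there is a merge at $u$ and $v$. A \emph{clique} is a non-empty set of servers pairwise related by $\sim$. Singletons are cliques.

\begin{lemma}
\label{lem:cover}
Suppose that every merge is locked and that there is no rotor. If a set $C\neq\emptyset$ of hops is covered by a clique, then it is covered by a clique of servers of $C$.
\end{lemma}

\begin{proof}
\emph{First case: $C$ is covered by one server $j$.} We use induction on $|C|$. Two distinct servers of $C$ are related by $\sim$ exactly when they are not linked. By Lemma~\ref{lem:helly}, we may assume that two of them are related. Among the cliques of at least two servers of $C$, let $N$ cover the largest number of hops of $C$. For each $u\in N$, fix a hop $c_u\in C$ at $u$.

Let $e\in C$ be a hop not covered by $N$, at a server $w$, and let $N_1=\{v\in N\mid v\sim w\}$. Each $u\in N\setminus N_1$ is linked to $w$ and is not in $\sigma(e)$. Since there is no linked merge, $w\in\sigma(c_u)$.

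Suppose that $N_1$ contains a server $v$, and let $u\in N\setminus N_1$. Condition $(\mathbf L_2)$ for the merges $e,c_v$ and $c_u,c_v$ gives $w\prec j$ and $u\prec j$. So the flow of $c_u$ crosses $u,w,j$ in this order, and $u\prec w$ by Lemma~\ref{lem:prefix}. Thus the clique $N_1\cup\{w\}$ covers $e$ and all that $N$ covers, against the choice of $N$.

Hence $N_1=\emptyset$, and $w$ lies in all the tails $\sigma(c_u)$. As $|N|\ge2$, $(\mathbf L_2)$ gives $u\prec w$ for all $u\in N$. So the server of any uncovered hop covers all that $N$ covers. If $N$ does not cover $C$, apply the induction hypothesis to the uncovered hops. The resulting clique covers the whole of $C$.

\emph{General case.} We first observe that
\begin{equation}
\label{eq:closure}
u\sim v\text{ and }w\text{ upstream of }u\quad\Longrightarrow\quad v\prec w\ \text{ or }\ v\sim w.
\end{equation}
If $w$ is linked to $v$, this is $(\mathbf L_3)$. If not, take $j$ with $u\prec j$ and $v\prec j$, by $(\mathbf L_2)$. A flow from $w$ to $u$ continues to $j$, which gives a merge at $w$ and $v$.

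Let the clique $N$ cover $C$, and let $u\in N$ not be a server of $C$. If $u$ is in no tail of $C$, remove it. Otherwise, the first case covers the hops of $C$ whose tail contains $u$ by a clique $N_u$ of their servers, all upstream of $u$. Replace $N$ by
$$N_u\cup\{v\in N\setminus\{u\}\mid v\sim w\text{ for all }w\in N_u\}.$$
This is a clique. By~\eqref{eq:closure}, each discarded $v\neq u$ satisfies $v\prec w$ for some $w\in N_u$, so $C$ is still covered. The new clique has fewer members that are not servers of $C$, and we repeat until there is none.
\end{proof}

\subsection{Backlog bound}

Set $b=\sum_i b_i$, $r=\sum_i r_i$, $\theta=\sum_p R_pT_p$ and $\varepsilon=\min_p(R_p-\rr_p)$, and assume $\varepsilon\ge0$. Fix a trajectory and let
$$\hat A_i(t)=\inf_{0\le s\le t}\big(A_i(s)+b_i+r_i(t-s)\big).$$
Then $A_i\le\hat A_i\le A_i+b_i$, and $\hat A_i(t)\le\hat A_i(s)+r_i(t-s)$ for $s\le t$. For a hop $c$ of flow $i$, a server $p$, a set $N$ of servers and a set $B$ of hops, define
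$$y_c=\hat A_i-D_c,\qquad G_p=\sum_{c\text{ at }p}y_c,\qquad G_N=\sum_{p\in N}G_p,\qquad Y_B=\sum_{c\in B}y_c .$$
The $y_c$ are non-negative and non-decreasing along a route, and $G_p$ bounds the backlog of $p$. If $p$ is backlogged throughout $(s,t]$, its service curve gives
\begin{equation}
\label{eq:drift}
G_p(t)\le G_p(s)+R_pT_p-\varepsilon(t-s).
\end{equation}

Let $B$ have at most one hop per flow. To \emph{pull back} $B$ at time $t$ is to replace each hop of $B$ by the last hop of its flow, up to and including itself, that is backlogged at $t$. If there is none, the hop is deleted. Tails can only grow in this operation, so a cover of $B$ remains a cover.

\begin{lemma}
\label{lem:pull}
Let $B'$ be obtained by pulling back $B$ successively at times $t_0\ge\dots\ge t_k$, and let $N$ cover $B'$ ($N$ may be empty if $B'$ is). Then
$$Y_B(t_0)\le G_N(t_k)+r(t_0-t_k)+b.$$
\end{lemma}

\begin{proof}
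A replacement at time $t$ does not change $y_c(t)$. A deletion removes a term at most $b_i$, and happens at most once per flow. Between two times, $y_c(t)\le y_c(s)+r_i(t-s)$. Finally $Y_{B'}\le G_N$, since each term of $Y_{B'}$ is at most a term of $G_N$ for the same flow.
\end{proof}

If $B\ne\emptyset$ has just been pulled back at $t$, let $\tau(B,t)$ be the last time before $t$ at which some hop of $B$ is not backlogged. It exists by left-continuity. Pulling back at $\tau(B,t)$ moves or deletes a hop. So iterating these two operations produces at most $L$ non-empty sets.

\begin{theorem}
\label{th:bound}
If every merge is locked, there is no rotor and $\varepsilon>0$, then for every trajectory, every server $p$ and every time $t$,
$$G_p(t)\le V^*:=(b+\theta)\,(1+r/\varepsilon)^L .$$
Moreover, a routing is safe if each of its components has only locked merges and no rotor.
\end{theorem}

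\begin{proof}
Fix a finite horizon, and let $V<\infty$ be the supremum of $G_N(t)$ over the cliques $N$ and the times $t$ up to this horizon. Choose $N$ and $t_0$ with $G_N(t_0)=V-\xi$. By $(\mathbf L_1)$, the hops at the servers of $N$ belong to distinct flows. Let $B_0$ be their pull-back at $t_0$. While $B_k\neq\emptyset$, let $t_{k+1}=\tau(B_k,t_k)$ and let $B_{k+1}$ be the pull-back of $B_k$ at $t_{k+1}$. Put $\delta_k=t_0-t_k$.

If $B_k\ne\emptyset$, Lemma~\ref{lem:cover} covers it by a clique $N_k$ of its servers. These are backlogged throughout $(t_{k+1},t_k]$. By Lemma~\ref{lem:pull} and~\eqref{eq:drift},
$$V-\xi\le G_{N_k}(t_k)+r\delta_k+b\le V+\theta-\varepsilon(\delta_{k+1}-\delta_k)+r\delta_k+b .$$
With $a=b+\theta+\xi$, this reads $a+r\delta_{k+1}\le(1+r/\varepsilon)(a+r\delta_k)$. For some $k\le L$ the set $B_k$ is empty, and then Lemma~\ref{lem:pull} gives $V\le a+r\delta_k\le a(1+r/\varepsilon)^L$. As $\xi$ can be taken arbitrarily small, $V\le V^*$.

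By~\eqref{eq:drift}, the backlogged periods last at most $(V^*+\theta)/\varepsilon$. Also, for a hop $c$ of flow $i$,
$$D_c(t)-D_c(s)\le \hat A_i(t)-D_c(s)\le V^*+r_i(t-s).$$
So the departures are token-bucket constrained with unchanged rates. The last statement follows by treating the components in topological order.
\end{proof}

\section{Necessary condition of network stability}
\label{sec:nec}

\begin{theorem}
\label{th:unstable}
Suppose that a component has a rotor or a merge that is not locked. There is $\eta>0$, depending only on the routing, with the following property. For all $r_i>0$, $b_i\ge0$ and $T_p\ge0$, if $R_p\le\rr_p+\eta\min_ir_i$ at each server of this component, then some trajectory has a linearly growing backlog and unbounded backlogged periods.
\end{theorem}

We let the servers outside the component serve instantaneously. We can then assume that the routing is strongly connected.

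\subsection{States and moves}

A \emph{state} is a vector $x\in\R_+^L$ of backlogs, and $|x|$ is its $\ell_1$ norm. We identify a hop with its unit vector. A state \emph{occupies} $p$ if it has positive mass on a hop at $p$. Let $y_c(x)$ be the mass on $c$ and on the earlier hops of its flow, and let
$$G_p(x)=\sum_{c\text{ at }p}y_c(x)=\sum_{c\,:\,p\in\sigma(c)}x_c .$$
Consider a Lipschitz path of states with $x(0)=0$, along which $y_c$ grows at rate at most $r_i$ for each hop $c$ of flow $i$. Then $A_i(t)=r_it$ and $D_c(t)=r_it-y_c(x(t))$ are non-decreasing and have backlogs $x(t)$. Between $s$ and $t$, server $p$ serves
\begin{equation}
\label{eq:served}
\rr_p(t-s)-G_p(x(t))+G_p(x(s)).
\end{equation}

We say that $x\to x'$ is a \emph{move} if $G_p(x')\le G_p(x)$ for every $p$ occupied by $x$ or by $x'$. A \emph{gain} is a finite sequence of moves from a single hop to a state $x$ with $G_j(x)>1$ for some $j$.

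\begin{lemma}
\label{lem:gain}
If there is a gain, then the conclusion of Theorem~\ref{th:unstable} holds.
\end{lemma}

\begin{proof}
Let the gain lead from $c$ to $x$, with $G_j(x)=\gamma>1$. Advance to $j$ all the mass whose tail contains $j$, and discard the rest. This is a move, as no $G_p$ increases. A second move gathers this mass on one hop at $j$. Next, $\gamma e\to\gamma e'$ is a move whenever the server of $e'$ is in $\sigma(e)$. By strong connectivity we obtain moves $c=x^0\to\dots\to x^K=\gamma c$. No $x^k$ is zero, since a move from $0$ stays at $0$.

Extend the sequence to all $k\in\mathbb Z$ by $x^{k+K}=\gamma x^k$. Choose $\lambda\in(0,1)$ with $\mu:=\lambda^K\gamma>1$, and set $z^k=\lambda^kx^k$. In phase $k$, let the state go linearly from $z^k$ to $z^{k+1}$ in time $|z^{k+1}|/\min_ir_i$. The phases $k<0$ have a finite total duration, so this defines a Lipschitz path with $x(0)=0$ and $x(\mu t)=\mu x(t)$. Each $y_c$ grows at rate at most $\min_ir_i$.

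If $p$ is backlogged during phase $k$, then $G_p(z^k)>0$ and $G_p(z^{k+1})\le\lambda G_p(z^k)$. By~\eqref{eq:served}, its service rate is at least
$$\rr_p+\frac{(1-\lambda)G_p(z^k)}{|z^{k+1}|}\,\min_ir_i .$$
The fraction is periodic in $k$. Let $\eta>0$ be its minimum over these pairs $(p,k)$. Then all the service curves are respected. The backlog grows linearly, and some server is backlogged during the whole interior of each phase.
\end{proof}

\subsection{Routings without gain}

The next lemma completes the proof of Theorem~\ref{th:unstable}.

\begin{lemma}
A strongly connected routing without gain has no rotor, and all its merges are locked.
\end{lemma}

\begin{proof}
\emph{Rotors.} Given a rotor, let $e_k$ be the hop at $p_k$ of the flow of $c_{k-1}$. Its tail contains neither $p_{k-1}$ nor $p_{k+1}$. Consider
$$c_1\to e_1+c_2\to e_1+e_2+e_3\to\tfrac12(c_1+c_2+c_3).$$
The vector $(G_{p_1},G_{p_2},G_{p_3})$ is $(1,1,0)$ in the first state and $(1,1,1)$ in the others, and the first two states do not occupy $p_3$. So these are moves. They end with $G_j=3/2$ at a common server $j$ of the tails, which is a gain.

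\emph{Condition $(\mathbf L_1)$.} Call $\{u,v\}$ \emph{reachable} if moves lead from a single hop to $c+c'$, for some separated hops $c$ at $u$ and $c'$ at $v$. All such sums have $G_u=G_v=1$, so one more move leads to any other of them. Therefore there is no merge at a reachable pair. If flow $i$ crosses $u$ and later $v$, then $(i,u)\to c+c'$ is a move. So a linked pair that carries separated hops is reachable. This proves $(\mathbf L_1)$, and Lemma~\ref{lem:prefix} is now available.

\emph{Condition $(\mathbf L_3)$.} Write $u\approx v$ if $u\ne v$ and the pair is neither linked nor reachable. The two servers of a merge are in this relation, so $(\mathbf L_3)$ follows from
\begin{equation}
\label{eq:W}
u\approx v\text{ and }v'\text{ upstream of }v\quad\Longrightarrow\quad u\prec v'\ \text{ or }\ u\approx v'.
\end{equation}
To prove~\eqref{eq:W}, let flow $i$ cross $v'$ and later $v$. It avoids $u$. If $u\not\prec v'$, some hop $c$ at $u$ is separated from $(i,v')$. If also $u\not\approx v'$, then $\{u,v'\}$ is reachable. The move $c+(i,v')\to c+(i,v)$ then makes $\{u,v\}$ reachable, a contradiction.

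\emph{Two consequences of strong connectivity.} Let $u\approx v$.

(a) \emph{If $v'$ is upstream of $v$ and $u\approx v'$, then $v'\prec v$.} A path from $v$ to $u$ in the induced graph has an arc $(w,w')$ such that $w'$ is in relation $\approx$ with both $v$ and $v'$, while $w$ is not. By~\eqref{eq:W}, $v\prec w$ or $v'\prec w$. So a flow from $v'$ to $v$ also crosses $w$. Then neither $v\approx w$ nor $v'\approx w$ holds, and~\eqref{eq:W} gives both $v\prec w$ and $v'\prec w$. That flow crosses $v',v,w$ in this order, so $v'\prec v$ by Lemma~\ref{lem:prefix}.

(b) \emph{Some $v^*$ upstream of $v$ satisfies $u\prec v^*$.} On a path from $u$ to $v$, let $v^*$ be the last server not in relation $\approx$ with $u$, and let $w$ be the next one. By~\eqref{eq:W}, $u\prec v^*$. By (a) applied to the subsequent arcs, $w=v$ or $w\prec v$. So a flow using the arc $(v^*,w)$ reaches $v$.

\emph{Condition $(\mathbf L_2)$.} Let $(i,u),(i',v)$ be a merge, with $j$ in both tails. By (b) and its symmetric version, there are $u^*$ and $v^*$ with $u\prec v^*$ and $v\prec u^*$, a flow $g$ crossing $u^*,u,v^*$ in this order, and a flow $g'$ crossing $v^*,v,u^*$ in this order. Flow $i$ avoids $v$, so $(i,v^*)$ and $(g',v)$ are separated hops at linked servers. By $(\mathbf L_1)$ and symmetry,
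\begin{equation}
\label{eq:disj}
\sigma(i,v^*)\cap\sigma(g',v)=\emptyset,\qquad \sigma(i',u^*)\cap\sigma(g,u)=\emptyset .
\end{equation}
Suppose that $u\not\prec j$. By Lemma~\ref{lem:prefix}, $j$ is not between $u$ and $v^*$ on flow $i$, so $j\in\sigma(i,v^*)$. By~\eqref{eq:disj}, $v\not\prec j$, and the same argument gives $j\in\sigma(i',u^*)$. But~\eqref{eq:disj} also shows that $(i,v^*)$ and $(i',u^*)$ are separated, and $g$ links their servers. This contradicts $(\mathbf L_1)$. Hence $u\prec j$, and symmetrically $v\prec j$.
\end{proof}

\section{Worst-case backlog in safe networks}
\label{sec:depth}

In this section, the routing is strongly connected, $n\ge2$, and \emph{every server is the last server of some route}. The latter holds, for instance, if each server carries some local traffic. The relation $\prec$ is then empty and no merge is locked. So the routing is safe exactly when it has no merge and no rotor, which we now assume. Lemma~\ref{lem:helly} takes a simpler form:
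\begin{itemize}
\item[$(\mathbf H)$] a non-empty set of hops that is covered by one server is covered by one of its own servers.
\end{itemize}

The bound of Theorem~\ref{th:bound} has degree $L$ in $1/\varepsilon$. We now determine the true degree.

\paragraph{Ladders}
A \emph{ladder} is a sequence of hops $E=(e_1,\dots,e_l)$, at servers $p_1,\dots,p_l$, such that $p_k\notin\sigma(e_{k+1})$ for $k<l$ and the \emph{core} $I(E)=\bigcap_k\sigma(e_k)$ is not empty. Its \emph{top} is $p_l$. By $(\mathbf H)$, the top is in the core, and it is the only server of $E$ there. Applying this to the prefixes of $E$ shows that the $p_k$ are distinct, so $l\le n$.

A ladder $F$ \emph{extends} $E$ if $E$ is a proper prefix of $F$. We also allow the empty ladder. By convention, its core is the set $S$ of all servers, its top is a fictitious server $\bot$ that lies in no tail, and its extensions are only the one-hop ladders.

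The graph $\Gamma(E)$ has for vertices the servers of $I(E)$ other than the top. It has an arc $(w,q)$ if some extension $F$ of $E$ has top $w$ and $q\in I(F)\setminus\{w\}$. If $F$ extends $E$, then $\Gamma(F)$ is a subgraph of $\Gamma(E)$. The graph $\Gamma(\emptyset)$ is the upstream relation, so it is strongly connected.

\begin{definition}[Depth]
Let $Z$ be a strongly connected component of $\Gamma(E)$. If $|Z|=1$, set $d(E,Z)=0$. Otherwise set
$$d(E,Z)=1+\max d(F,Z'),$$
where $F$ ranges over the extensions of $E$ with top in $Z$, and $Z'$ over the strongly connected components of $\Gamma(F)$ contained in $Z$. The \emph{depth} of the routing is $d=d(\emptyset,S)$.
\end{definition}

Any arc inside $Z$ provides a pair $(F,Z')$. Moreover $|Z'|<|Z|$, because the top of $F$ is not in $Z'$. So the depth is well defined and $1\le d\le n-1$.

\begin{theorem}
\label{th:depth}
Consider a safe, strongly connected routing on $n\geq2$ servers in which every server ends a route, and let $d$ be its depth. Fix $r_i>0$, $b_i\ge0$ and $T_p>0$, and let $R_p=\rr_p+\varepsilon$ for all $p$.
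\begin{enumerate}
\item As $\varepsilon\to0^+$, the worst-case total backlog is $\Theta(\varepsilon^{-d})$.
\item For $\varepsilon=0$, the worst-case total backlog at time $t$ is $\Theta\big(t^{d/(d+1)}\big)$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

Increasing a service rate only removes trajectories. So, under the same assumptions, if all the servers have utilization $U=\rr_p/R_p$, the worst-case backlog is $\Theta((1-U)^{-d})$.

The proof is in Appendix~\ref{app}. The mechanism is the following. A backlog $X$ needs a time of order $X$ to be passed around a cycle. It loses about $\varepsilon X$ on the way and gains a constant from the latencies, so it settles near $1/\varepsilon$. Now let a much larger backlog wait at a hop whose tail contains that cycle. The small backlog can be built during the wait and then added to the large one, which therefore settles near $1/\varepsilon^2$. The depth counts how many times this construction can be nested.

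\section{Examples}
\label{sec:ex}

\subsection{The unidirectional ring}
Among hops whose tails contain $j$, the server of the one closest to $j$ lies in all the tails. So there is no merge and no rotor, and we recover the ring theorem of~\cite{B18}. Suppose further that every server ends a route. Along a ladder whose core contains $q$, the servers get closer and closer to $q$. Hence, for a hop $c$, the arcs of $\Gamma((c))$ all go forward along $\sigma(c)$, and $d=1$.

\subsection{The bidirectional ring}
The bidirectional ring of~\cite{B18} has $2n$ routes of length $n$, one from each server in each direction. Let $n\ge3$. The two routes ending at $j$ have the tails $\{j-1,j\}$ and $\{j+1,j\}$, which form a linked merge. By Theorem~\ref{th:unstable}, the network is unstable when all the utilizations are close enough to one. No refinement of the analysis can therefore prove it stable at every load below one.

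\subsection{A line with return flows}
Take the route $\langle1,2,\dots,n\rangle$ and the routes $\langle k+1,k\rangle$ for $1\le k<n$. Every server ends a route. The tails are $\{k,\dots,n\}$, $\{k,k-1\}$ and $\{k\}$, for hops at $k$. When two of them meet, one contains the server of the other, so there is no merge. The tails of a rotor have at least three servers each and are not nested, so there is no rotor. The routing is safe.

Let $E_k$ be the ladder made of the first $k$ hops of the long flow. For $k<w<n$, extending $E_k$ by the hop of the long flow at $w$ gives the arc $(w,w+1)$ of $\Gamma(E_k)$. Extending it by the first hop of $\langle w+1,w\rangle$ gives the reverse arc. So $\Gamma(E_k)$ is strongly connected on $\{k+1,\dots,n\}$, and this set contains the top of $E_{k+1}$. Hence $d=n-1$. This network is stable at every common utilization $U<1$, but with positive latencies it needs buffers of order $(1-U)^{-(n-1)}$.

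Now let $n\geq3$ and cut the long route into the routes $\langle k,k+1\rangle$. The induced graph is the same. But $\langle1,2\rangle$ and $\langle3,2\rangle$ give a merge that is not locked, and the routing is no longer safe.

\subsection{A locked merge and a rotor}
The routes $\langle1,2,3,4\rangle$ and $\langle4,5,3,1\rangle$ have a single merge, at servers $2$ and $5$, and it is locked. A rotor needs three flows, so this routing is safe. Adding the one-server route $\langle2\rangle$ violates $(\mathbf L_2)$ and makes it unsafe.

The routes $\langle1,4,2\rangle$, $\langle2,4,3\rangle$ and $\langle3,4,1\rangle$ have no merge, but their first hops form a rotor. So neither pattern can be dropped from Theorem~\ref{th:main}.

\section{Conclusion}

In the linear model with arbitrary multiplexing and routes without repeated servers, the routes alone determine whether the load condition always guarantees stability, and the test is polynomial. A safe routing may still need very large buffers. Under the assumptions of Theorem~\ref{th:depth}, its depth gives their exact order.

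Three questions are not settled here. We do not locate the stability threshold of an unsafe routing. For safe routings outside the assumptions of Theorem~\ref{th:depth}, we only have a polynomial upper bound. Finally, our lower bounds use arbitrary multiplexing and servers that exceed their guaranteed rate, so they do not apply as they stand to FIFO or constant-rate servers.

\appendix

\section{Proof of Theorem~\ref{th:depth}}
\label{app}

We take $0\le\varepsilon\le1$. Constants may depend on the routing and on the $r_i$, $b_i$ and $T_p$. They do not depend on $\varepsilon$, on the trajectory or on the scale $\lambda$ used below. A component of a graph means a strongly connected component.

\subsection{Upper bound}

Fix a trajectory and $\lambda\ge1$. Set $G_\bot=0$ and $h(q,t)=G_q(t)+\varepsilon t$. We say that going from $(q,t)$ to $(q',t')$ \emph{costs} $a$ if $h(q,t)\le h(q',t')+a$. By~\eqref{eq:drift}, going back in time within a backlogged period of one server costs $\theta$. We will use the following fact.
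\begin{itemize}
\item[$(\mathbf X)$] Let a server $q$ cover a set $C$ of hops, and let $E$ be a ladder of hops of $C$. There is a ladder $F$ of hops of $C$, equal to $E$ or extending it, whose top $w$ covers $C$. If $F\ne E$ and $w\neq q$, then $(w,q)$ is an arc of $\Gamma(E)$.
\end{itemize}
This is trivial if $C$ is empty, and it is $(\mathbf H)$ if only $E$ is empty. Otherwise, append a hop of $C$ whose tail misses the current top, as long as there is one. This stops because ladders have at most $n$ hops.

\begin{lemma}
\label{lem:upper}
For each $k\ge0$ there is a constant $K_k$ with the following property. Let the hops of $C$ be backlogged throughout $(s,t]$, where $s<t$. Let $E$ be a ladder of hops of $C$ whose top covers $C$ (both may be empty). Let $Z$ be a component of $\Gamma(E)$ with $d(E,Z)\le k$, and let $q\in Z$ cover $C$. Then there are $t'\in[s,t]$ and $q'$ covering $C$ such that
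\begin{itemize}
\item[(i)] $q'$ is the top of $E$, or there is a path, possibly trivial, from $q'$ to $q$ in $\Gamma(E)$;
\item[(ii)] $t'=s$ or $q'\notin Z$;
\item[(iii)] going from $(q,t)$ to $(q',t')$ costs $K_k\big(\lambda^k+(t-t')/\lambda\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on $k$.

\emph{Case $Z=\{q\}$.} Let $t'$ be the maximum of $s$ and of the last time up to $t$ at which $q$ is empty. Going to $(q,t')$ costs $\theta$. If $t'=s$, take $q'=q$. Otherwise, let $B$ be the pull-back at $t'$ of the hops at $q$, and let $q'$ be the top given by $(\mathbf X)$ for $C\cup B$. It is either $\bot$ or backlogged at $t'$, so $q'\ne q$, and (i) and (ii) hold. By Lemma~\ref{lem:pull}, going on to $(q',t')$ costs $b$. This settles in particular $k=0$.

\emph{Case $|Z|\ge2$.} We go back in time by \emph{windows}, the first of which starts at $(q,t)$. A window starts at a point $(q_0,t_0)$ where $q_0\in Z$ covers $C$. Unless we stop, it ends at time $s_0=\max(s,t_0-\lambda^k)$. At its start, $B$ is the set of hops at $q_0$. The window is divided into \emph{stages}. Each stage starts at a point $(q_1,t_1)$ where $t_1>s_0$ and $q_1\in Z$ covers $C\cup B$, and runs as follows.

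Pull back $B$ at $t_1$. Apply $(\mathbf X)$ to $C\cup B$ and $E$, and obtain a ladder $F$ with top $w$.

If $w\notin Z$, which includes the case $F=E$, stop with $(q',t')=(w,t_1)$. Properties (i) and (ii) hold. By Lemma~\ref{lem:pull}, going directly from the start $(q_0,t_0)$ of the window to this point costs $(r+1)\lambda^k+b$.

If $w\in Z$, then $F$ extends $E$ and $B\ne\emptyset$. Let $t_2=\max(s_0,\tau(B,t_1))$. The hops of $C\cup B$ are backlogged throughout $(t_2,t_1]$. Suppose that the current time exceeds $t_2$ and that the current server is in $Z\setminus\{w\}$. Since this server covers $C\cup B$, it is a vertex of $\Gamma(F)$. Its component $Z'$ lies in $Z$, so $d(F,Z')\le k-1$. Apply the induction hypothesis to $C\cup B$, $F$ and $Z'$, with $t_2$ in place of $s$, and repeat as long as possible. Each application reaches $t_2$, or reaches $w$, or reaches a component of $\Gamma(F)$ that is strictly earlier in topological order. So there are at most $n$ applications.

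If the current server has left $Z$, stop there; (i) holds because $\Gamma(F)$ is a subgraph of $\Gamma(E)$. If it is $w$, go to $(w,t_2)$ at cost $\theta$. Unless we have stopped, we are now at time $t_2$, at a server of $Z$ that covers $C\cup B$. If $t_2>s_0$, start a new stage. If $t_2=s_0>s$, start a new window. If $t_2=s$, stop.

In each stage of a window after the first, the pull-back moves or deletes a hop of $B$. So a window has at most $L+1$ stages. Since it lasts at most $\lambda^k$, its stages cost in total at most
$$(L+1)\big(nK_{k-1}\lambda^{k-1}+\theta\big)+K_{k-1}\lambda^{k-1}=O(\lambda^{k-1}).$$
There are at most $1+(t-t')/\lambda^k$ windows, and the direct step of cost $O(\lambda^k)$ occurs at most once. This gives (iii).
\end{proof}

Apply the lemma with $s=0$, $C=E=\emptyset$ and $Z=S$. It ends with $t'=0$ or $q'=\bot$, so $G_{q'}(t')\le b$. Hence
$$G_q(t)\le b+K_d\lambda^d+(K_d/\lambda-\varepsilon)(t-t').$$
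For $\varepsilon>0$, take $\lambda=\max(1,K_d/\varepsilon)$. For $\varepsilon=0$ and $t\ge1$, take $\lambda=t^{1/(d+1)}$. The total backlog is at most $\sum_qG_q$, so both upper bounds follow.

\subsection{Lower bound}

We first solve a discrete one-player game, then turn the strategy into a trajectory.

\paragraph{The game}
A position is an integer state $z$ together with an integer \emph{level} $H_p$ for each server. Initially all are zero. In a turn, one \emph{plays} an integer state $z'$ such that $G_p(z')\le H_p$ for every $p$ occupied by $z'$. The turn has \emph{length} $1+|z'-z|$. Then $z$ becomes $z'$, and $H_q$ becomes $\max(H_q,G_q(z')+1)$ for every unoccupied $q$. Levels never decrease, and $G_p(z)\le H_p$ holds for all $p$ after each turn.

\begin{lemma}
\label{lem:lower}
Let $E=(e_1,\dots,e_l)$ be a non-empty ladder, $Z$ a component of $\Gamma(E)$ and $k=d(E,Z)$. There is an integer $K$ such that the following holds for all integers $\lambda\ge1$. Suppose that the state $z$ just played is supported on $E$, that $|z|=M$ and $z_{e_l}\ge K\lambda^k$, and that $H_p\ge G_p(z)+K\lambda^k$ at the servers of $e_1,\dots,e_{l-1}$. Then turns of total length $O(\lambda^{k+1})$, uniformly in $M$, raise all the levels in $Z$ to at least $M+\lambda^k$ and return to $z$.
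\end{lemma}

\begin{proof}
Since $z$ has been played, the level is at least $M$ at the top of $E$ and at least $M+1$ on the rest of $I(E)$. This settles $k=0$.

For $k\ge1$, let $(F^*,Z^*)$ attain the maximum in the definition of $d(E,Z)$, and let $K^*$ be its constant, given by induction. Put $\nu=(K^*+1)\lambda^k$ and $K=(n+1)(K^*+1)$. For an extension $F=(e_1,\dots,e_{l'})$ of $E$ and an integer $0\le a\le\lambda^k$, define
$$z[F,a]=z+\nu\,(e_{l+1}+\dots+e_{l'})-\big((l'-l)\nu-a\big)\,e_l .$$
This is a non-negative state of mass $M+a$, at distance $O(\lambda^k)$ from $z$.

At the servers of $e_1,\dots,e_{l-1}$, $G_p$ has increased by at most $n\nu$. The servers of $e_l,\dots,e_{l'-1}$ are in $I(E)$, so their levels are at least $M$. Each of them is missing from the tail of the next hop, so it has $G_p(z[F,a])\le M+a-\nu$. Therefore
$$H_p\ge G_p(z[F,a])+K^*\lambda^k$$
at every server of $F$ except the top. So $z[F,a]$ can be played as soon as the top of $F$ has level at least $M+a$, and this brings all of $I(F)$ to at least that level. Following arcs of $\Gamma(E)$, the level $M+a$ can thus be spread from one server of $Z$ to all of $Z$ in at most $n$ turns.

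Now perform one round for each $a=0,\lambda^{k-1},\dots,(\lambda-1)\lambda^{k-1}$. At the start of the round, all the levels in $Z$ are at least $M+a$. Play $z[F^*,a]$, which satisfies the hypotheses of the lemma for $(F^*,Z^*)$. By induction, raise the levels in $Z^*\subseteq Z$ to $M+a+\lambda^{k-1}$, then spread this level to $Z$. There are $\lambda$ rounds, each of length $O(\lambda^k)$. Finally, play $z$.
\end{proof}

Choose a hop $c$ and a component $Z$ of $\Gamma((c))$ with $d((c),Z)=d-1$. Playing $0$ in the first turn sets all the levels to $1$. Suppose that they are all at least $X\ge1$, and play $Xc$. This gives level $X'=X+1$ on $Z$. If $X$ is large, Lemma~\ref{lem:lower} with $\lambda=\lfloor X^{1/d}\rfloor$ gives level $X'=X+\lambda^{d-1}$ instead, with length $O(X)$. Playing states $X'c'$, for hops $c'$ that follow the arcs of the induced graph, spreads the level $X'$ to all the servers with length $O(X)$. So going from level $X$ to level $2X$ takes length $O(X^{1+1/d})$. By summing over the doublings,
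\begin{equation}
\label{eq:game}
\text{all the levels reach $X$ within total length }O(X^{(d+1)/d}).
\end{equation}

\paragraph{A trajectory for $\varepsilon=0$}
For each $p$, let $o_p$ be the last hop of a route ending at $p$, so that $\sigma(o_p)=\{p\}$. Let $u=\frac12\min_p\rr_pT_p>0$. We give each turn a duration equal to $\kappa$ times its length, for a constant $\kappa$.

During a turn, $z(t)$ goes linearly to the componentwise minimum of $z$ and $z'$, and then to $z'$, at speed $1/\kappa$. Meanwhile $H_p(t)$ increases only as needed to keep $H_p(t)\geq G_p(z(t))$. In the last $\kappa$ time units, $H_q(t)$ rises linearly by $1$ at each unoccupied $q$ for which $H_q=G_q(z')$. Since the values at the ends of turns are integers, this reproduces the game. Set
$$x(t)=u\Big(z(t)+\sum_p\big(H_p(t)-G_p(z(t))\big)\,o_p\Big),\qquad\text{so that}\qquad G_p(x(t))=uH_p(t).$$
The speed of $x$ is $O(1/\kappa)$. For $\kappa$ large, each $y_c$ therefore grows at rate at most $\min_ir_i$.

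While $z(t)$ moves, $H_p$ increases only when $z(t)$ does not occupy $p$ and $H_p=G_p(z(t))$, that is, when $p$ is empty. Each final rise also starts at an instant when its server is empty. So $H_p$ increases by at most $1$ in a backlogged period of $p$. By~\eqref{eq:served}, the service in such a period $(s,t]$ is at least $\rr_p(t-s)-u$. It is also non-negative, so the service curve is respected.

By~\eqref{eq:game}, there is $\alpha>0$ such that $H_p(t)\ge\alpha t^{d/(d+1)}$ for all $p$ and $t\ge\kappa$. Since $|x(t)|\ge uH_p(t)$, this proves the lower bound for $\varepsilon=0$.

\paragraph{A trajectory for $\varepsilon>0$}
Take $\varepsilon\le u/\kappa$ and consider the path $\varphi(t)x(t)$, where $\varphi=1$ on $[0,\kappa]$ and
$$\varphi'(t)=-\frac{\varepsilon}{u\alpha}\,t^{-d/(d+1)}\qquad\text{for }t>\kappa.$$
Then $\varphi\ge1/2$ up to a time $t^*$ of order $\varepsilon^{-(d+1)}$. Up to $t^*$, each $y_c$ still grows at rate at most $\min_ir_i$, and the backlogged periods are unchanged. Over a backlogged period $(s,t]$ of $p$, the increase of $G_p$ is
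$$u\int_s^t\varphi\,dH_p+u\int_s^tH_p\,d\varphi\le u-\varepsilon(t-s)+\varepsilon\kappa\le 2u-\varepsilon(t-s).$$
By~\eqref{eq:served}, the service is at least $R_p(t-s)-2u\ge R_p(t-s-T_p)$. After $t^*$, let all the servers serve instantaneously. This trajectory satisfies all the constraints, and its total backlog at $t^*$ is at least $uH_p(t^*)/2=\Omega(\varepsilon^{-d})$. This completes the proof of Theorem~\ref{th:depth}.

\end{document}
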